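# The Memory Cost of Provably Powerful Graph Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The graph network of Maron et al. (2019) has the power of the 3-WL test while storing only one feature vector per pair of vertices. Each of its blocks performs one round of the 2-FWL test, and its $O(n^2)$ space bound assumes feature vectors of constant size. We determine how many bits a feature vector needs if $T$ blocks are to keep the power of $T$ rounds.

First, suppose that one network must serve all $n$-vertex graphs, as in the original proof. For every fixed $T\ge4$, we show that $\Theta(n^2)$ bits per pair are necessary and sufficient. A hidden layer then occupies $\Theta(n^4)$ bits.

Second, suppose that the network is random and may miss each pair of graphs with constant probability. Then $\Theta(T\log\log n)$ bits per pair are necessary and sufficient, for $2\le T\le \log n/(4\log\log n)$. The upper bound uses hash functions that are far from injective. The lower bound holds even for a network designed for the two graphs at hand.

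## 1 Introduction

Proofs that a graph network matches a Weisfeiler-Lehman (WL) test usually encode each color of the test injectively as a real vector. Maron et al. (2019) do so with Power-sum Multi-symmetric Polynomials (PMP), which they evaluate using MLPs and matrix multiplication. The main attraction of their model is memory: it handles $n^2$ feature vectors where a third-order network handles $n^3$.

This comparison leaves out the size of a feature vector. The vectors in the original proof are very long. Later work shortened them to one real number (Hordan et al., 2024), but a real number can hold any amount of information. We therefore count bits.

Let $s(n,T,\delta)$ be the least number of bits per pair with which a random $T$-block network distinguishes, with probability at least $1-\delta$, any given two $n$-vertex graphs that $T$ rounds of 2-FWL distinguish. The case $\delta=0$ asks for a single network that always succeeds. We prove

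$$s(n,T,\delta)=\Theta\big(\min\{\log\log n+\log(1/\delta),\ n^2\}\big)\qquad\text{for fixed }T\ge4\text{ and }0\le\delta\le\tfrac12,$$

$$s(n,T,\tfrac12)=\Theta(T\log\log n)\qquad\text{for }2\le T\le\frac{\log n}{4\log\log n}.$$

So a guarantee for all graphs forces each feature vector to be as large as the whole graph, up to a constant factor. A guarantee for each pair separately needs, at fixed depth, exponentially fewer bits than it takes to name a vertex. The lower bounds use simple uncolored graphs and allow arbitrary widths, weights and activation functions.

## 2 Previous work

**Size of features.** The closest work is Aamand et al. (2022). They simulate color refinement by a random message passing network with $O(\log n)$-bit features. They also prove a matching lower bound for reproducing the labels of one iteration. Loukas (2020) and Cui et al. (2024) study the communication needed by message passing networks, which exchange information only along edges. With analytic activations, one real number per vertex suffices for message passing (Amir et al., 2023; Bravo et al., 2024), and one per pair suffices for the model studied here (Hordan et al., 2024). That model is no stronger than 2-FWL (Azizian and Lelarge, 2021). We know of no earlier lower bound on the number of bits in its hidden features.

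**Techniques.** Our graphs are built on the parity construction of Cai et al. (1992), which Fürer (2001) used to bound the number of WL rounds. Spanning the functions of WL colors by products follows the homomorphism-counting view of Dvořák (2010). Lopatin and Reimers (2019) separate multisets of $n$ vectors by invariants that each involve $\lfloor n/2\rfloor+1$ coordinates. Over $\mathbb F_2$, Kemper et al. (2020) need only $\lfloor\log n\rfloor+1$. The halving argument behind our Proposition 1 is standard in the study of sparse polynomials.

## 3 Preliminaries

Graphs are simple, undirected and uncolored, with $n$ vertices and adjacency matrix $A$. We write $\operatorname{codeg}(u,v)=(A^2)_{uv}$ and use $\{\!\{\cdot\}\!\}$ for multisets. Logarithms have base 2.

### 3.1 The 2-FWL test

The initial color $C^0(u,v)$ says whether $u$ and $v$ are equal, adjacent, or neither. For a coloring $Z$ of pairs that refines $C^0$, one round produces

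$$Z^+(u,v)=\{\!\{(Z(u,w),Z(w,v))\mid w\in V\}\!\}.$$

The term $w=v$ reveals the old color $Z(u,v)$. We write $Z^{+j}$ for the result of $j$ rounds, and $C^t=(C^0)^{+t}$. We say that *$T$ rounds distinguish* two graphs if their histograms of $C^T$ differ. Two elementary facts will be used:

1. Given $n$, the color $C^1(u,v)$ is equivalent to the tuple $(C^0(u,v),\deg u,\deg v,\operatorname{codeg}(u,v))$.
2. The color $C^t(u,v)$ determines $C^t(v,u)$, and also $(A^i)_{uv}$ for all $i\le2^t$.

### 3.2 Networks with $s$-bit features

Let $X^0$ be constant. Block $l$ receives $Z=(C^0,X^{l-1})$ and computes

$$X^l=m_4\big(m_3(Z),\ m_1(Z)\cdot m_2(Z)\big).$$

The MLPs $m_i$ act on each pair separately, and matching channels are multiplied as matrices. The output of the network is any function of the histogram of $X^T$. This is the model of Maron et al. (2019), except that the initial coloring is supplied to every block for free.

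The feature $X^l(u,v)$ is a function of $Z^+(u,v)$. Conversely, a block can compute any function of $Z^+$. It uses one channel to count each ordered pair of $Z$-colors, and $m_4$ interpolates on the finitely many possible inputs.

A network has *$s$-bit features* if each of $X^1,\dots,X^{T-1}$ takes at most $2^s$ values over all pairs of vertices in all $n$-vertex graphs. For example, $w$ channels of $p$-bit numbers give $s=wp$. We do not charge for arithmetic inside a block. Nor do we charge for $X^T$, which can be pooled without being stored.

## 4 Multisets and bottlenecks

The upper bound and the lower bounds each rest on one tool.

**Power sums in few variables.** The PMP of a multiset are the sums of monomials over its elements. Monomials in logarithmically many variables are already enough.

**Proposition 1.** *On any set of at most $N$ real vectors, the monomials that involve at most $\log N$ coordinates span all real functions.*

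In particular, two different multisets of $n$ vectors differ in a power sum that involves at most $\log(2n)$ coordinates. The proof is in Appendix A.

**Graphs with a bottleneck.** Fix $t\ge1$, $D\ge1$ and $b\ge4$, and put $T=t+D$. We first build a tree $\Gamma$. Take two complete $b$-ary trees with $D$ levels and join their top nodes by the *central edge*. These nodes are the *branch nodes*. Their *height* runs from 1 at the bottom to $D$ at the top. To each node of height 1 attach $b$ paths with $2^t$ edges, called *legs*. The far end of a leg is a *port*, so there are $2b^D$ ports.

Let $E(x)$ be the set of edges of $\Gamma$ at $x$. Let $e$ be an edge of $\Gamma$, or the symbol $0$. The graph $G_e$ is defined as follows.

- A node $x$ that is not a port becomes a *fiber* of vertices $(x,\alpha)$, one for each $\alpha\in\mathbb F_2^{E(x)}$ of even weight.
- A port $\lambda$ becomes a fiber of two *port vertices* $(\lambda,\alpha)$, where $\alpha\in\mathbb F_2^{E(\lambda)}=\mathbb F_2$.
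- For an edge $f=xy$ other than $e$, join $(x,\alpha)$ to $(y,\beta)$ when $\alpha_f=\beta_f$. For $f=e$, join them when $\alpha_f\ne\beta_f$.
- Identify each port vertex $(\lambda,\alpha)$ with the root of its own copy of a rooted graph $H_{\lambda,\alpha}$. In this rooted graph, every vertex connected to the root must be at distance less than $2^t$ from it.
- Add isolated vertices to reach $n$ vertices.

All the graphs $G_e$ have the same vertex set. Put $G=G_0$, and let $G'$ be $G_e$ for the central edge $e$. We need three definitions.

A vertex function $\varphi$ is *$j$-computable* if there is a map $g$ such that $\varphi(v)=g(C^j(u,v))$ for all $u,v$, in both $G$ and $G'$.

Two rooted graphs $H,H'$ of equal order are *$t$-similar* if $t$ rounds cannot tell them apart from outside. Precisely, join the root of $H$ by one edge to a vertex of any host graph. Replacing $H$ by $H'$ must leave $C^t(u,v)$ unchanged for all host vertices $u,v$.

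A port $\lambda$ is *weak* for a network if exchanging $H_{\lambda,0}$ and $H_{\lambda,1}$ in $G$ changes none of the features $X^t(p,v)$ and $X^t(v,p)$. Here $p$ ranges over the fiber of $\lambda$, and $v$ over the fibers of the branch nodes.

**Proposition 2.**

*(a) Suppose that some $t$-computable $\varphi\ge0$ is positive exactly on the port vertices, and that $\varphi(\lambda,0)>\varphi(\lambda,1)$ for every port $\lambda$. Then $T$ rounds distinguish $G$ and $G'$.*

*(b) Suppose that some port $\lambda$ is weak for a $T$-block network, and that $H_{\lambda,0}$ and $H_{\lambda,1}$ are $t$-similar. Then the network has the same output on $G$ and $G'$.*

The proof is in Appendix B. The two graphs differ in a parity that involves every port. The legs are just long enough that each port must report its contribution in block $t$, since anything later cannot reach the central edge in time.

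## 5 A single network needs $n^2$ bits per pair

**Theorem 1.** *For every $T\ge4$ there is $\gamma>0$ such that, for all large $n$ and all $0\le\delta\le1/2$,*

$$s(n,T,\delta)\ge\gamma\min\{\log(1/\delta),\ n^2\}.$$

*In particular, $s(n,T,0)=\Theta(n^2)$.*

The matching upper bound is immediate, because each round has at most $n^22^{\binom n2}$ colors over all graphs. The condition $T\ge4$ is needed for the quadratic bound: $C^2$ takes only $n^{O(n)}$ values, so $s(n,3,0)=O(n\log n)$.

Appendix C contains the proof. The difficulty is that a pair of vertices sees the whole graph. A pair that knows all the colors currently in use can rename its own color with $O(\log n)$ bits, so counting colors proves nothing. We construct $2^{\Omega(n^2)}$ rooted graphs that the root can tell apart in three rounds but the outside cannot. The third block must then name each of them without knowing which others are present, and a collision gives a weak port.

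**Relation to Maron et al. (2019).** Their proof provides one network for all $n$-vertex graphs, using one block per round after initialization. Their space analysis assumes a constant number of channels. Theorem 1 shows that both can hold only if the numbers in those channels have $\Omega(n^2)$ bits. The same applies to any one-channel construction that uses one block per round.

## 6 A random network needs $T\log\log n$ bits per pair

Consider the network that performs a round of 2-FWL and then hashes the result:

$$X^l=h_l\big((C^0,X^{l-1})^+\big).\tag{1}$$

The $h_l$ are independent, uniformly random functions into $\{1,\dots,q\}$. The last block also keeps $C^0$, and the output is the histogram of its features.

**Theorem 2.** *If $T$ rounds distinguish two $n$-vertex graphs, then the network (1) distinguishes them with probability at least $1-2(4\log n+2)^{2T-2}/q$. Hence*

$$s(n,T,\delta)\le\big\lceil 2(T-1)\log(4\log n+2)+\log(2/\delta)\big\rceil.$$

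For fixed $T$, only polylogarithmically many buckets receive up to $2n^2$ colors, so collisions can be unavoidable. By Proposition 1, however, the difference between the two graphs is witnessed by an expression that mentions few colors. Moreover, this expression can be chosen to avoid any one given color. Appendix D uses this to place the colors in their buckets one at a time, choosing a new witness after each step.

**Theorem 3.** *There is $\gamma>0$ with the following property. For all large $n$ and all $2\le T\le\log n/(4\log\log n)$, there are two $n$-vertex graphs that $T$ rounds distinguish, but no $T$-block network with fewer than $\gamma T\log\log n$ bits per feature does.*

For the proof, in Appendix E, we attach stars of $(\log n)^{\Omega(T)}$ different sizes, giving every two sizes a port of their own. If the first block confuses any two sizes, that port is weak.

**Generalization to $k$-FWL.** The proof of Theorem 2 also applies to $k$-FWL, with $N=2n^k$ and the generalized matrix product of Maron et al. in place of $f\cdot g$. It applies to color refinement with $N=2n$ and the coordinates $f$ and $Af$. For fixed $k$ the bound is again $O(T\log\log n+\log(1/\delta))$.

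**Relation to Aamand et al. (2022).** Their $\Omega(\log n)$ bound requires different neighborhoods to receive different labels. Distinguishing graphs does not require this, and $o(\log n)$ bits suffice whenever $T=o(\log n/\log\log n)$. Their construction also has small MLPs, which we do not claim for ours.

## 7 Conclusions

We determined, up to constant factors, the feature size at which $T$ blocks retain the power of $T$ rounds. For fixed $T\ge4$, a hidden layer needs $\Theta(n^4)$ bits to serve all graphs, and $\Theta(n^2\log\log n)$ bits to serve each pair with constant probability. The lower bounds rely on the network having no more blocks than the test has rounds, and we do not claim them for deeper networks. It would be interesting to know how much a few additional blocks can save.

## A Proof of Proposition 1

Suppose that a nonzero function $\mu$ on the set is orthogonal to all these monomials. Start with the support of $\mu$. While more than one point remains, choose a coordinate that is not constant on the remaining points, and keep those on which it takes its least frequent value. Each step at least halves the set.

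After at most $\log N$ steps, one point $y$ remains. The chosen coordinates separate $y$ from the rest of the support. So some polynomial in these coordinates equals 1 at $y$ and 0 on the rest of the support. Its inner product with $\mu$ is $\mu(y)\ne0$, a contradiction. ∎

## B Proof of Proposition 2

### B.1 The test distinguishes the graphs

Entrywise functions of $j$-computable functions are $j$-computable. If $f$ is $j$-computable and $i\le2^j$, then

$$(A^if)(v)=\sum_wf(w)(A^i)_{wv}$$

is determined by $C^{j+1}(u,v)$. Hence $A^i\varphi$ is $(t+h)$-computable for $1\le h\le D$ and $i\le2^t+h-1$. These functions are the same in $G$ and $G'$, since the walks they count are too short to cross the central edge.

Let $U_h$ be the set of vertices at distance exactly $2^t+h-1$ from the port vertices. Its indicator is $(t+h)$-computable. Each vertex of a fiber has a neighbor in every adjacent fiber. Together with the distance condition on the attached graphs, this shows that $U_h$ is the union of the fibers of height $h$.

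For a large integer $R$, define

$$\psi_1=1_{U_1}\,A^{2^t}\varphi,\qquad \psi_{h+1}=1_{U_{h+1}}\,A(\psi_h^R),$$

where the power $R$ and the products with indicators are entrywise. Then $\psi_h$ is $(t+h)$-computable and positive exactly on $U_h$.

We claim that in each fiber $x$ of height $h$, the vertex $(x,0)$ is the unique maximizer of $\psi_h$. The value $\psi_h(x,\alpha)$ is a sum with one term for each downward edge $f$ at $x$.

- For $h=1$, the term is $\varphi(\lambda,\alpha_f)$, where $\lambda$ is the port of that leg.
- For $h>1$ and $f=xy$, the term is $\sum_{\beta:\,\beta_f=\alpha_f}\psi_{h-1}(y,\beta)^R$.

In both cases the term is strictly larger when $\alpha_f=0$. In the second case this follows by induction, for large $R$. An even vector that vanishes on all downward edges is zero, which proves the claim.

The histogram of $C^T$ determines the maximum of $\psi_D(u)\psi_D(v)$ over adjacent $u,v$. The maximizers of the two top fibers are adjacent in $G$ and not in $G'$. So this maximum is smaller in $G'$, and the histograms differ. ∎

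### B.2 The network does not

We identify nodes of $\Gamma$ with their fibers. Every other vertex counts as a fiber of size one.

**Moving the edge $e$.** Take a path in $\Gamma$ with first edge $e$ and last edge $e'$. At each interior node, flip the two coordinates of $\alpha$ that belong to the path. This is an isomorphism $G_e\to G_{e'}$. It preserves every fiber and moves only vertices in the fibers of interior nodes. Given fibers $x,y$, call $e'$ *reachable* from $e$ if neither is an interior node of this path.

Let $Z$ be an isomorphism-invariant coloring of pairs that refines $C^0$. Call $e$ *$Z$-safe for $x,y$* if $Z(u,v)$ is the same in $G_0$ and $G_e$ whenever one of $u,v$ lies in $x$ and the other in $y$. The color $Z^+(u,v)$ is the union, over all fibers $z$, of

$$M_z=\{\!\{(Z(u,w),Z(w,v))\mid w\in z\}\!\}.$$

Replacing $e$ by a reachable edge does not change $M_z$. This gives the following rule.

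> $(*)$ The edge $e$ is $Z^+$-safe for $x,y$ if, for every fiber $z$, there is a reachable edge $e_z$ such that the multisets $M_z$ agree in $G_0$ and $G_{e_z}$. They agree, in particular, when $e_z$ is $Z$-safe both for $x,z$ and for $z,y$.

**Step 1.** *Let $p_0,\dots,p_{2^j}$ be a path in $\Gamma$ with $x,y\notin\{p_1,\dots,p_{2^j}\}$. Then its edges are $C^j$-safe for $x,y$.*

For $j=0$, the edge does not join $x$ to $y$, so it is $C^0$-safe. For $j>0$, all edges of the path are reachable from one another. Any $z$ misses one of the sets $\{p_1,\dots,p_{2^{j-1}}\}$ and $\{p_{2^{j-1}+1},\dots,p_{2^j}\}$. Take $e_z$ in the corresponding half of the path, and apply induction and $(*)$.

**Step 2.** *Let $w\notin\{x,y\}$ be a branch node of height $h$. Then the edges at $w$ are $C^{t+h}$-safe for $x,y$.*

Given $z$, one of the $b\ge4$ branches below $w$ contains none of $x,y,z$. Let $e_z$ be the edge from $w$ into that branch. It is reachable. It is $C^{t+h-1}$-safe for $x,z$ and for $z,y$, by Step 1 if $h=1$ and by induction otherwise. Apply $(*)$.

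From now on let $Z=(C^0,X^t)$. Then $X^T$ is a function of $Z^{+D}$, and $Z^{+j}$ is a function of $C^{t+j}$. Let $w_h$ be the branch node of height $h$ above the weak port $\lambda$. Let $e_h$ be the edge that leaves $w_h$ toward $\lambda$.

**Step 3.** *If $x,y$ are branch nodes of height at least $h$, then $e_h$ is $Z^{+h}$-safe for $x,y$.*

First let $h=1$. For every $z$ we take $e_z$ to be the last edge $e_\lambda$ of the leg, which is reachable. Let $\widetilde G$ be $G$ with $H_{\lambda,0}$ and $H_{\lambda,1}$ exchanged. There is an isomorphism $G_{e_\lambda}\to\widetilde G$ that swaps the two port vertices of $\lambda$ and fixes everything outside the two attached graphs. There are three cases.

- If $z=\lambda$, the multisets $M_z$ agree because $\lambda$ is weak.
- If $z$ is an interior node of the leg, apply $t$-similarity twice to pass from $G$ to $\widetilde G$. This shows that $e_\lambda$ is $C^t$-safe for $x,z$ and for $z,y$.
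- For every other $z$, Step 1 applied to the leg gives the same conclusion.

So $(*)$ applies.

Now let $h>1$. If $z\ne w_{h-1}$, keep $e_z=e_h$ and apply Step 2 at $w_{h-1}$. If $z=w_{h-1}$, take the reachable edge $e_z=e_{h-1}$ and apply induction. In both cases $e_z$ is $Z^{+(h-1)}$-safe for $x,z$ and for $z,y$, and $(*)$ completes the step.

**Histograms.** Every pair of fibers $x,y$ has a $Z^{+D}$-safe edge $e$. Step 3 provides it if $x,y$ are the two top nodes. Otherwise Step 2 provides it, applied to a top node outside $\{x,y\}$.

The graph $G'$ is isomorphic to $G_e$ by a map that preserves fibers. So the multiset of $Z^{+D}$-colors on $x\times y$ is the same in $G$ and $G'$. Taking the union over all $x,y$ shows that the histograms of $X^T$ agree. ∎

## C Proof of Theorem 1

### C.1 Rooted graphs that look alike from outside

In a rooted graph $H$, the *label* of a vertex records its degree, whether it is the root, and whether it is adjacent to the root. The *profile* of a vertex $w$ is the multiset

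$$\{\!\{(\operatorname{label}(w'),\ C^0(w,w'),\ \operatorname{codeg}_H(w,w'))\mid w'\in H\}\!\}.$$

**Lemma 1.** *If two rooted graphs on the same vertex set give each vertex the same profile, then they are 3-similar.*

*Proof.* The profile of $w$ includes its own label. Join the root $r$ to a host vertex $o$. We first examine $C^1$.

- On pairs of host vertices, it does not depend on which graph is attached.
- For a host vertex $u$ and $w\in H$, it depends only on $u$ and the label of $w$. Indeed, $u$ and $w$ are adjacent only if $(u,w)=(o,r)$, and their only possible common neighbors are $o$ and $r$.
- For $w,w'\in H$, it is determined by the two labels, $C^0(w,w')$ and $\operatorname{codeg}_H(w,w')$.

Therefore $C^2$ is unchanged on host pairs. Also, $C^2(u,w)$ and $C^2(w,u)$ depend only on $u$ and the profile of $w$. These colors determine $C^3$ on host pairs. ∎

### C.2 A large family

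Let $m$ be large and let $M=\kappa m$, where $\kappa\ge2$ is an integer constant chosen below. For a sign matrix $\varepsilon\in\{\pm1\}^{[M]\times\mathbb Z_{2m}}$, we define a rooted graph $H_\varepsilon$.

Its vertices are a root $r$, one pendant neighbor of $r$, *anchors* $a_i$, *columns* $c_j^\sigma$ and *rows* $d_k^\rho$. Here $i,j\in\mathbb Z_{2m}$, $k\in[M]$ and $\sigma,\rho\in\{\pm1\}$. The other edges are given by

$$r\sim a_i\iff i\in\{1,\dots,m\},$$

$$a_i\sim c_j^+\iff j-i\in\{0,\dots,m-1\},$$

$$c_j^\sigma\sim d_k^\rho\iff\sigma\rho=\varepsilon_{kj}.$$

The labels take $O(1)$ values and do not depend on $\varepsilon$. Choose $\varepsilon$ uniformly at random.

**There are few profiles.** The codegree of an anchor and a row has distribution $\mathrm{Bin}(m,1/2)$. That of two rows with different indices $k$ has distribution $\mathrm{Bin}(2m,1/2)$. Call $\varepsilon$ *typical* if all these codegrees are within $m^{2/3}$ of their means. By Hoeffding's inequality and a union bound, this has probability at least $1/2$ for large $m$. For typical $\varepsilon$, every vertex is within distance 4 of the root.

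We count the possible profiles for typical $\varepsilon$.

- The profiles of the root and its pendant neighbor are fixed.
- For an anchor or a row, the part of the profile that depends on $\varepsilon$ is a multiset of $O(M)$ tuples from a fixed set of size $O(m^{2/3})$. There are $2^{O(m^{2/3}\log M)}$ possibilities.
- For a column, only the $4m$ tuples that come from columns depend on $\varepsilon$. They lie in a fixed set of size $O(M)$. There are at most $\binom{O(M)+4m}{4m}=2^{O(m\log\kappa)}$ possibilities.

For fixed $\kappa$ and large $m$, the list of all profiles thus takes $2^{O(m^2\log\kappa)}$ values, with an absolute implied constant. So there is a set $\mathcal E$ of typical matrices, of probability $2^{-O(m^2\log\kappa)}$, on which this list is constant.

**The root sees much more.** In any graph, let $\nu(w,v)$ be the vector indexed by $2\le j\le m-1$ whose $j$-th entry counts the neighbors $w'$ of $w$ with $\operatorname{codeg}(w',v)=j$. It is determined by $C^2(w,v)$. Hence

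$$I(v)=\{\!\{\nu(w,v)\mid w\in V\}\!\}$$

is determined by $C^3(u,v)$, for any $u$.

Suppose that $H_\varepsilon$ is attached to a host by one edge at $r$. For $2\le j\le m-1$, the vertices that have codegree $j$ with $r$ are exactly $c_j^+$ and $c_{-j}^+$. So $\nu(w,r)$ vanishes unless $w$ is an anchor or a row, and for anchors it is fixed. Given $n$, it follows that $I(r)$ is equivalent to the multiset $I_\varepsilon$ of the $2M$ vectors of the rows.

The $j$-th entry of $\nu(d_k^+,r)$ is $1+(\varepsilon_{k,j}+\varepsilon_{k,-j})/2$. These entries are independent over all $j$ and $k$, and each takes any given value with probability at most $1/2$. So any given value of $I_\varepsilon$ has probability at most

$$\big(2M\cdot2^{-(m-2)}\big)^M=2^{-(\kappa-o(1))m^2}.$$

For a sufficiently large constant $\kappa$, the set $\mathcal E$ therefore contains at least $2^{m^2}$ matrices with different $I_\varepsilon$. Let $\mathcal H$ be the corresponding family of rooted graphs. By Lemma 1, its members are pairwise 3-similar.

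### C.3 The collision

Use the construction of Section 4 with $t=3$, $D=T-3$ and $b=4$, attaching members of $\mathcal H$. The fibers of $\Gamma$ contain $O_T(1)$ vertices, so we can take $m=\Theta_T(n)$. For large $n$, the port vertices are exactly the vertices of degree $m+2$.

Let $\varphi(v)$ be a positive injective function of $I(v)$ when $\deg v=m+2$, and zero otherwise. For distinct $H,H'\in\mathcal H$, attach these two graphs at every port, with the larger value of $\varphi$ at $\alpha=0$. The function $\varphi$ is 3-computable. By Proposition 2(a), $T$ rounds distinguish the resulting graphs $G,G'$.

Fix a network with $s$-bit features. Let $p$ be a port vertex, and let $v$ lie in the fiber of a branch node. By 3-similarity, the graphs attached at the other port vertices can be replaced one at a time without changing $C^3(p,v)$. So in $G_0$, the features $X^3(p,v)$ and $X^3(v,p)$ depend only on $p$, $v$ and the graph $H$ attached at $p$.

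Let $f(H)$ list these features over all $p,v$. It takes at most $2^{Bs}$ values, where $B$ depends only on $T$. If $H\ne H'$ and $f(H)=f(H')$, then every port is weak, and the network fails by Proposition 2(b).

Draw $H,H'$ independently and uniformly from $\mathcal H$. By Cauchy–Schwarz, $f(H)=f(H')$ with probability at least $2^{-Bs}$, while $H=H'$ with probability at most $2^{-m^2}$. Averaging over a random network that fails on each pair with probability at most $\delta$ gives

$$2^{-Bs}\le\delta+2^{-m^2}.$$

Since $\delta\le1/2$ and $m=\Theta_T(n)$, the theorem follows. ∎

## D Proof of Theorem 2

Fix the two graphs. Let $\Omega$ be the disjoint union of their sets of ordered pairs, and put

$$N=|\Omega|=2n^2,\qquad\Lambda_j=(2\log N)^j=(4\log n+2)^j.$$

A function on $\Omega$ consists of one matrix for each graph. We write $f\cdot g$ for the matrix product taken in each graph.

Call a partition $\pi$ of $\Omega$ *$j$-good* if the two graphs have different histograms of $(C^0,\pi)^{+j}$. Any refinement of a $j$-good partition is $j$-good.

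**Lemma 2.** *Let $\pi$ be $j$-good and let $P_0$ be one of its parts. There is a set $S$ of at most $\Lambda_j$ parts, with $P_0\notin S$, such that merging all parts outside $S$ leaves a $j$-good partition.*

*Proof.* Let $\mathcal F_0$ consist of the functions $1_Q$ and $1_{Q\cap P}$, where $Q$ is a class of $C^0$ and $P\ne P_0$ is a part of $\pi$. These span all functions of $Z=(C^0,\pi)$.

Let $\mathcal F_{i+1}$ consist of the entrywise monomials in at most $\log N$ of the products $f\cdot g$, where $f,g\in\mathcal F_i$. We show by induction that $\mathcal F_i$ spans exactly the functions of $Z^{+i}$. By bilinearity, two pairs have the same $Z^{+(i+1)}$-color if and only if all these products agree on them. The products therefore identify the colors with at most $N$ distinct vectors, and Proposition 1 completes the induction.

Since $\pi$ is $j$-good, some $f\in\mathcal F_j$ has different sums over the two graphs. This $f$ is built from at most $\Lambda_j$ members of $\mathcal F_0$. Let $S$ be the set of parts that they mention, and let $\pi'$ result from merging all other parts. Then $f$ is also a function of $(C^0,\pi')^{+j}$, so $\pi'$ is $j$-good. ∎

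**Lemma 3.** *Assign the parts of a $j$-good partition independently and uniformly to $q$ buckets, and merge the parts in each bucket. The result is $j$-good with probability at least $1-\Lambda_j^2/q$.*

*Proof.* Take $S$ from Lemma 2, for any choice of $P_0$. First assign and merge only the parts outside $S$. The resulting partition refines the one in Lemma 2, so it is $j$-good.

Now assign the parts of $S$ one at a time. Suppose that the current partition is $j$-good and that $P$ is the next part. Apply Lemma 2 to the current partition with $P_0=P$, obtaining a set $S'$. This set depends only on earlier assignments.

With probability at least $1-\Lambda_j/q$, the bucket chosen for $P$ is either empty or forms a part outside $S'$. In that case no part of $S'$ is merged, so the partition remains $j$-good. A union bound over the at most $\Lambda_j$ parts of $S$ completes the proof. ∎

By assumption, the partition given by $X^0$ is $T$-good. If the partition given by $X^{l-1}$ is $(T-l+1)$-good, then the one given by $(C^0,X^{l-1})^+$ is $(T-l)$-good. The function $h_l$ is independent of the earlier blocks. By Lemma 3, the partition given by $X^l$ is then $(T-l)$-good, except with probability at most $\Lambda_{T-l}^2/q$.

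The total failure probability is at most

$$\sum_{j=0}^{T-1}\frac{\Lambda_j^2}{q}\le\frac{2\Lambda_{T-1}^2}{q}.$$

When no step fails, the final partition is 0-good, so the two outputs differ. Taking $q=2^s$ gives the bound on $s(n,T,\delta)$. ∎

## E Proof of Theorem 3

Use the construction of Section 4 with

$$t=1,\qquad D=T-1,\qquad b=\lfloor\tfrac14\log n\rfloor,$$

and put $K=\lfloor b^{D/2}\rfloor$. Both $2^b$ and $b^D$ are at most $n^{1/4}$.

For $i\in[K]$, let $H_i$ consist of a root with $\lceil\sqrt n\rceil+i$ pendant neighbors, together with $K-i$ isolated vertices. These graphs are pairwise 1-similar, since replacing one by another changes no degree or codegree of host vertices.

Give each port a pair $i>i'$, attaching $H_i$ at $\alpha=0$ and $H_{i'}$ at $\alpha=1$. Since $\binom K2\le2b^D$, we can use every pair at least once. Before padding, the graphs have $O(n^{3/4})$ vertices, so the construction fits when $n$ is large.

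The port vertices are the only vertices of degree greater than $\sqrt n$, because all other degrees are at most $(b+1)2^b$. Let $\varphi$ be the degree on these vertices and zero elsewhere. It is 1-computable, so $T$ rounds distinguish $G$ and $G'$ by Proposition 2(a).

Now take a network with $s$-bit features. Let $p$ be a port vertex carrying $H_i$, and let $v$ lie in the fiber of a branch node. Then $p$ and $v$ are distinct and nonadjacent, and

$$\operatorname{codeg}(p,v)\in\{0,1\},\qquad\deg v\in\{b+2^{b-1},\ (b+1)2^{b-1}\}.$$

Exchanging the attached graphs changes neither quantity. The features $X^1(p,v)$ and $X^1(v,p)$ are functions of these two quantities and of $i$.

So each $i$ determines a list of eight features, one for each codegree, degree and order of the pair. For a combination that occurs in no graph, use any fixed feature value. There are at most $2^{8s}$ such lists.

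If $2^{8s}<K$, two indices $i>i'$ have the same list. A port carrying this pair is weak, and the network fails by Proposition 2(b). Every network that distinguishes $G$ and $G'$ therefore satisfies

$$s\ge\tfrac18\log K\ge\tfrac1{16}(T-1)\log b-\tfrac18=\Omega(T\log\log n).\qquad∎$$
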